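# Hierarchically Optimal Monte-Carlo Planning with Low-Dimensional Pseudo-Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Monte-Carlo tree search lets each subtask pursue its own subgoal, and therefore aims only at recursive optimality. Vien and Toussaint suggested that parametrized pseudo-rewards could yield hierarchical optimality. We prove that they can, and determine the cost up to a constant in the exponent. Consider a hierarchy of depth $d$ in which each task makes at most $H$ calls, each chosen among at most $K$ children, so that an episode may last $T=H^d$ steps. Suppose that the optimal exit values of every call, primitive or compound, lie in a known family of doubling dimension $m$. The correct member is unknown and may change arbitrarily from call to call. Given a simulator that can be started at any exit, our planner acts $\varepsilon$-optimally with high probability using $(K2^m)^{O(Hd)}\varepsilon^{-2}$ samples, whatever the number of states. For fixed $H$, $K$ and $m$ this is polynomial in $T$. Conversely, $(K2^m)^{\Omega(Hd)}\varepsilon^{-2}$ samples are necessary when $m\ge1$ and $d\ge 2\lceil\log_2 m\rceil$. The upper bound also covers POMDPs with exact belief updates.

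## Introduction

Monte-Carlo planners such as UCT (Kocsis and Szepesvári 2006) and POMCP (Silver and Veness 2010) never enumerate the state space. Their weakness is the horizon: without further structure, a planner needs exponentially many samples in the number of steps it looks ahead (Kearns, Mansour, and Ng 2002). A task hierarchy promises a way out. An episode of $H^d$ steps is controlled by a stack of only $d$ tasks with $H$ decisions each, so one may hope that the exponent falls from $H^d$ to $Hd$.

Vien and Toussaint (2015) pursued this idea with H-UCT and H-POMCP, which nest the search trees of subtasks and estimate no subtask models. These methods look for a *recursively optimal* policy, in which a subtask ignores what happens after it returns. A navigation subtask may then leave a room by the nearest door although the goal lies behind the other one. The better target is a *hierarchically optimal* policy, the best policy that the hierarchy permits. Vien and Toussaint close by suggesting that parametrized pseudo-rewards would reach this target, but give no algorithm or analysis for it.

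The difficulty is that the right pseudo-reward for a call is the optimal value of its exits. This depends on the state in which the call was made and on the whole future. There may be infinitely many different calls, each with its own unknown parameter. Fitting each parameter to estimates obtained from later calls can multiply the error at every one of $T$ steps.

In this paper we give a planner, H-DUEL, which overcomes this difficulty. We assume that each call has a known family of pseudo-rewards, of doubling dimension at most $m$, which contains its optimal exit values. With a simulator that can be started at any exit, and for $m\ge 1$ and $d\ge2\lceil\log_2m\rceil$, the worst-case sample complexity at constant confidence is

$$(K2^m)^{\Theta(Hd)}\,\varepsilon^{-2}.$$

The exponent thus does fall to $Hd$, and the accuracy enters at the ordinary Monte-Carlo rate at every depth. We need no action gaps, no coverage condition, and no closure of the families under Bellman backups. For linear families we also give a slightly more expensive variant which simulates only from states it has already seen.

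### Related Work

Pseudo-rewards and the two notions of optimality are discussed by Dietterich (2000). Andre and Russell (2002) obtain hierarchical optimality by learning exit values. Marthi, Russell, and Andre (2006) let a parent pass an exit value function to its child. Our execution procedure follows their architecture, but their method learns the exit distributions of subtasks and ours does not.

Covering the possible exit values of a region by finitely many profiles goes back to Hauskrecht et al. (1998) and Parr (1998), and is analyzed by Wen et al. (2020). Jonsson et al. (2026) give PAC bounds for two levels, relative to subtask policies that are optimal for fixed local rewards. These works treat tabular subproblems, and their costs grow with the number of subproblem states.

State-independent polynomial bounds are known when the entire optimal value function lies in one small class. Examples are linear classes with a fixed number of actions (Weisz et al. 2021) and general classes under coverability (Mhammedi, Foster, and Rakhlin 2024). Our assumption gives no such class, because every call has a separate parameter. To our knowledge, no polynomial bound was known in this setting.

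Several of our tools are borrowed. Tracing a disagreement down to one checkable step is the principle of refereed games and debate (Feige and Kilian 1997; Canetti, Riva, and Rothblum 2011; Brown-Cohen, Irving, and Piliouras 2024). There an honest prover supplies the intermediate values, whereas our planner must find them. Pairwise tournaments between value functions appear in Xie and Jiang (2021). Estimation by tests between small balls is due to Le Cam (1973) and Birgé (1983). Our variant for linear families uses barycentric spanners (Awerbuch and Kleinberg 2008) with restarts as in Yin et al. (2022).

## Background

### Task Hierarchies

We consider an MDP with an arbitrary state space and rewards in $[0,1]$, and assume measurability throughout. Returns are undiscounted; a discount can be absorbed into the rewards by adding a clock to the state. A *sample* is one draw of a reward and a next state from the simulator, at a state and action of the planner's choice.

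Primitive actions have level $0$. A compound task has a level in $\{1,\dots,d\}$, and its children have lower levels. A *configuration* $x$ consists of a state and a stack of frames. Each frame holds a compound task and the number of calls it has left, initially $H$.

The configuration is *stopped* if the top frame has no calls left or its known termination rule applies. The frame is then popped, which gives a configuration $x^-$. Otherwise the agent chooses one of at most $K$ available children, and the top counter decreases by one. A primitive child is executed, and a compound child is pushed. The episode ends when the stack is empty. We assume $H,K\ge2$ and write

$$T=H^d,\qquad D=Hd .$$

An episode has at most $T$ primitive steps and at most $H+\dots+H^d\le 2T$ choices.

A *call* $c=(x,a)$ is the choice of child $a$ at $x$. Its *exits* are the configurations in which control has just returned to the calling frame. The *entry* of a compound call is the configuration just after the push. The episode itself is the root call $c_0$.

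### Hierarchical Optimality

Let $V^*(x)$ be the largest expected reward until the end of the episode, over all policies that respect the hierarchy. Let $Q^*(c)$ be the same quantity when the first choice is $c$. Then $V^*=0$ on the empty stack, $V^*(x)=V^*(x^-)$ if $x$ is stopped, and otherwise

$$V^*(x)=\max_a Q^*(x,a),\qquad Q^*(c)=\begin{cases}\mathbb E[r+V^*(e)] & c\text{ primitive, with reward } r \text{ and exit } e,\\ V^*(\text{entry of }c)& c\text{ compound.}\end{cases}\tag{1}$$

The *gap* of a choice $(x,a)$ is $V^*(x)-Q^*(x,a)$.

**Definition 1** *An online planner is $(\varepsilon,\delta)$-optimal if, with probability at least $1-\delta$, the gaps of all its choices in the episode sum to at most $\varepsilon$.*

By telescoping, the expected sum of the gaps is the loss in expected return. Such a planner therefore loses at most $\varepsilon+2T^2\delta$ against a hierarchically optimal policy.

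### POMDP

A POMDP is an MDP over beliefs. One step is simulated by drawing a state from the belief, sampling a transition and an observation, and updating the belief. Our upper bounds apply whenever the draw and the update can be carried out exactly, as with the Dirichlet posteriors of Bayesian hierarchical RL. Pseudo-rewards are then functions of the exit belief, and the bounds do not depend on the number of observations.

### Doubling Dimension

Let $\|\cdot\|$ be the supremum norm. A family $\mathcal F$ has *doubling dimension* at most $m$ if every ball in $\mathcal F$ is covered by at most $2^m$ balls of half the radius, with centers in $\mathcal F$.

A family of $M$ functions has $m\le\log_2M$. By the usual volume argument, a subset of a $k$-dimensional linear space has $m\le k\log_25$. The same argument gives $m\le k\log_2(1+4L)$ for a nonlinear family with a $k$-dimensional bi-Lipschitz parametrization of distortion $L$.

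Applying the definition $i$ times gives a set $\mathrm{Net}(f,\rho,i)\subseteq\mathcal F$ of size at most $2^{im}$, such that every member of $\mathcal F$ within $\rho$ of $f$ is within $2^{-i}\rho$ of this set. We discard centers which cover nothing. All remaining centers are within $(1+2^{-i})\rho$ of $f$.

## Parametrized Pseudo-Rewards

Each call $c$ has a set $X_c$ of potential exits. For a primitive call, $X_c$ contains every possible outcome. For a compound call, we say that its entry is *inside* $c$. If $x$ is inside $c$ and not stopped, then all members of all $X_{(x,a)}$ are also inside $c$. We require $x^-\in X_c$ for every stopped $x$ inside $c$. A typical choice of $X_c$ fixes the state variables which the subtask cannot change and leaves the others free.

**Definition 2** *The hierarchy has pseudo-rewards of dimension $m$ and error $\xi$ if every call $c$ has a known set $X_c$ and a known family $\mathcal F_c$ of functions $X_c\to[-2T,2T]$ such that*

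1. *$\mathcal F_c$ has doubling dimension at most $m$, and*
2. *some unknown $f_c^*\in\mathcal F_c$ satisfies $|f_c^*(e)-V^*(e)|\le\xi$ for all $e\in X_c$.*

*For the root call, $\mathcal F_{c_0}=\{0\}$.*

For example, the value of an exit may depend, given the call, only on which of $k$ outcomes occurred. Or it may be affine in the time and fuel used, with coefficients that depend arbitrarily on the calling configuration. No relation between the functions $f_c^*$ of different calls is assumed. We count samples, and treat computations on the known families as free.

The search operates on *nodes*. A node $z$ of the call $c$ takes one of two forms:

- If $c$ is primitive, then $z=c$, with value $v(z)=Q^*(c)$.
- If $c$ is compound, then $z=(c,x)$ for some $x$ inside $c$, with value $v(z)=V^*(x)$.

We write $z(b)$ for the first node of a call $b$, so that $v(z(b))=Q^*(b)$.

Primitive and stopped nodes have *rank* $0$. Any other node has rank $(\ell-1)H+h$, where $\ell$ is the level of its task and $h$ is the number of calls left. Ranks are at most $D$. If $b=(x,a)$ is a call made inside $c$, then $z(b)$ and all nodes $(c,e)$ with $e\in X_b$ have smaller rank than $(c,x)$.

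**Definition 3** *A function $f\in\mathcal F_c$ is $\eta$-accurate if $\|f-f_c^*\|\le\eta$. At a node $z$ of $c$, a* high claim *$(f,u)$ is $\eta$-true if $f$ is $\eta$-accurate and $v(z)\ge u$. A* low claim *$(g,w)$ is $\eta$-true if $g$ is $\eta$-accurate and $v(z)\le w$.*

We will often use that an $\eta$-accurate function is within $2\eta$ of $V^*$ when $\xi\le\eta$.

## Hierarchically Optimal Monte-Carlo Planning

The core of H-DUEL is a comparison between a high claim and a low claim at a *scale* $\eta$. The procedure DUEL either rejects one of the claims, or finds an exit at which their pseudo-rewards differ by nearly $u-w$ or more. Only Algorithm 1, line 2, draws samples.

At a compound node, a claim says nothing about the exits of the next child. REFINE therefore replaces it by a short list of more detailed claims. Each pairs a sharper pseudo-reward for the current call with a pseudo-reward for the child. The two lists then compete, first in the child and then in the remainder of the task.

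```
Algorithm 1  DUEL(z; f,u; g,w; η)

 1  if z has rank 0 then
 2      if z is primitive, draw a batch of n(η) fresh samples (r_i, e_i);
        if z = (c,x) is stopped, use the single pair (0, x⁻)
 3      if mean(r_i + f(e_i)) < u − 3η then return REJECT-HIGH
 4      if mean(r_i + g(e_i)) > w + 3η then return REJECT-LOW
 5      return an e_i which maximizes f(e_i) − g(e_i)
 6  write z = (c,x) and η' = η/4
 7  for each child a available at x do
 8      b = (x,a);  High = REFINE(c,b,f,η);  Low = REFINE(c,b,g,η)
 9      while High and Low are both nonempty do
10          take any (f',p) in High and (g',q) in Low
11          y = DUEL(z(b); p,u; q,w; η')
12          if y is an exit e then
13              y = DUEL((c,e); f', p(e) − 2η'; g', q(e) + 2η'; η')
14              if y is an exit then return y
15          if y = REJECT-HIGH then delete (f',p) from High
            else delete (g',q) from Low
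16      if Low is empty then return REJECT-LOW
17  return REJECT-HIGH
```

The lists are short because LOCATE first narrows down the child's pseudo-reward. It halves the scale in each round, and settles disagreements by duels in which both sides use the same pseudo-reward for the parent. VALUE does the same for a single number.

```
Algorithm 2  REFINE, LOCATE and VALUE

REFINE(c,b,f,η)
    return all pairs (f',p) with f' in Net(f, η, 2)
                             and p  in Net(LOCATE(c,b,f',η/4), 4η, 4)

LOCATE(c,b,f,η)
    p = any member of F_b;  J = least integer ≥ 0 with 2^J η ≥ T
    for ρ = 2^J η, 2^(J−1) η, ..., η do
        P = Net(p, 32ρ, 5)
        while p1(e) − p2(e) > 11ρ for some p1, p2 in P and e in X_b do
            y = DUEL((c,e); f, p1(e) − 2ρ; f, p2(e) + 2ρ; ρ)
            if y = REJECT-HIGH then delete p1 from P else delete p2
        p = any member of P
    return p

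VALUE(z,f,η)
    lo = 0;  hi = T
    while hi − lo > 24η do
        ρ = (hi − lo)/24
        y = DUEL(z; f, hi − 8ρ; f, lo + 8ρ; ρ)
        if y = REJECT-HIGH then hi = hi − 8ρ else lo = lo + 8ρ
    return (lo + hi)/2
```

LOCATE loses a constant factor in accuracy, and REFINE recovers this factor by enumerating a small net. The planner need not know which member of the net is accurate, because that member never loses a duel. This is what prevents errors from compounding along the episode.

Planning and execution are interleaved as in Algorithm 3.

```
Algorithm 3  MAIN and EXECUTE

MAIN:  EXECUTE(c_0, 0, η_0)

EXECUTE(c,f,η)
    if c is primitive then execute it and return
    while the current configuration x is not stopped do
        for each child a available at x do
            p_a = LOCATE(c, (x,a), f, η)
            q_a = VALUE(z((x,a)), p_a, 12η)
        choose a with the largest q_a;  EXECUTE((x,a), p_a, 12η)
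```

The parameters are

$$\eta_0=\frac{\varepsilon}{48\cdot12^d\,T},\qquad A=32K2^{7m},\qquad W=\frac{2TA^D}{\eta_0},\qquad n(\rho)=\Big\lceil\frac{T^2}{2\rho^2}\ln\frac{2\rho W}{\delta}\Big\rceil.\tag{2}$$

## Theoretical Results

Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$.

### Upper Bound

**Theorem 1** *Suppose that the hierarchy has pseudo-rewards of dimension $m$ and error $\xi\le\eta_0/4^{D}$. Then H-DUEL is $(\varepsilon,\delta)$-optimal. On every run, the number of samples it draws during the whole episode is at most*

$$T^2W^2\ln(2/\delta)=(K2^m)^{O(Hd)}\,\varepsilon^{-2}\ln(2/\delta).$$

For fixed $H$ and $K$ the bound is $T^{O(m+1)}\varepsilon^{-2}\ln(2/\delta)$, and the tolerated error is $\varepsilon/T^{O(1)}$.

Call a batch at a primitive call $c$ and scale $\rho$ *good* if the mean of $r_i+V^*(e_i)$ is within $\rho$ of $Q^*(c)$. This event involves only $V^*$, so no uniform convergence over the families is needed.

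**Lemma 1** *For every $j\ge0$ the following hold.*

*(a) At a node of $c$ with rank at most $j$, DUEL terminates. If it returns an exit $e$, then $e\in X_c$ and*
$$f(e)-g(e)\ge u-w-7\eta.\tag{3}$$

*(b) If moreover $\xi\le\eta/4^j$ and all batches are good, this duel does not reject an $\eta$-true claim.*

*(c) Suppose that all nodes $(c,e)$ with $e\in X_b$ have rank at most $j$. Then LOCATE$(c,b,f,\eta)$ terminates. If $f$ is $\eta$-accurate, $\xi\le\eta/4^j$ and all batches are good, its output is $12\eta$-accurate.*

*Proof.* We first show that (a) and (b) for $j$ imply (c) for $j$. Every duel in LOCATE has the same function on both sides and thresholds with $u-w>7\rho$. By (3) it cannot return an exit. It therefore deletes one of two distinct members of $P$. So each round ends with $P$ nonempty and of diameter at most $11\rho$.

Assume the remaining hypotheses of (c), and suppose that $p$ is $24\rho$-accurate at the start of round $\rho$. This holds in the first round, since $\mathcal F_b$ has diameter at most $4T$. Then $P$ contains a $\rho$-accurate $p^\circ$, and

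$$p^\circ(e)-2\rho\le V^*(e)\le p^\circ(e)+2\rho\qquad(e\in X_b).$$

Since $f$ is also $\rho$-accurate, every claim made on behalf of $p^\circ$ is $\rho$-true. By (b), $p^\circ$ survives. Every survivor is then $12\rho$-accurate. This is the hypothesis for round $\rho/2$, and at $\rho=\eta$ it proves (c).

We now prove (a) and (b) by induction on $j$.

*Rank $0$.* If line 5 is reached, the mean of $f(e_i)-g(e_i)$ is at least $u-w-6\eta$, which gives (3). For an $\eta$-accurate $f$, at a stopped node or with a good batch, the mean of $r_i+f(e_i)$ is within $3\eta$ of $v(z)$. The same holds for $g$. This gives (b).

*Rank $j\ge1$, part (a).* All recursive duels have rank at most $j-1$ and scale at least $\eta'=\eta/4$. Hence (a), (b) and (c) for $j-1$ are available. Each iteration of the while loop returns or deletes a pair, so DUEL terminates.

Suppose that line 11 returns $e$ and line 13 returns $y\in X_c$. Applying (3) twice,

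$$p(e)-q(e)\ge u-w-7\eta',\qquad f'(y)-g'(y)\ge p(e)-q(e)-4\eta'-7\eta'.$$

The nets give $\|f-f'\|\le5\eta'$ and $\|g-g'\|\le5\eta'$. Therefore $f(y)-g(y)\ge u-w-28\eta'$, which is (3).

*Rank $j\ge1$, part (b).* Call a pair *accurate* if both its functions are $\eta'$-accurate. If $f$ is $\eta$-accurate, then $\mathrm{Net}(f,\eta,2)$ contains an $\eta'$-accurate $f'$. For this $f'$, LOCATE returns a $3\eta$-accurate function, so the second net contains an $\eta'$-accurate $p$. Thus REFINE$(c,b,f,\eta)$ contains an accurate pair, for every $b$. The same holds for $g$.

Let the low claim be $\eta$-true. For every child, $Q^*(b)\le V^*(x)\le w$, and Low contains an accurate pair $(g',q)$. Its claim in line 11 is $\eta'$-true. Its claim in line 13 is $\eta'$-true as well, because $V^*(e)\le q(e)+2\eta'$. The pair is never deleted, so line 16 never rejects the low claim.

Let the high claim be $\eta$-true. By (1), some child has $Q^*(b)\ge u$. For that child the symmetric argument shows that an accurate pair stays in High. If the for loop reaches this child, it therefore returns in line 14 or line 16. Line 17 is never reached. ∎

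Give a batch at scale $\rho$ the *weight* $1/\rho$. The weight of a computation is the total weight of its batches. The next bounds hold whether or not the claims are true and the batches good.

**Lemma 2** *A duel of rank at most $j$ at scale $\eta$ has weight at most $A^j/\eta$. If LOCATE or VALUE is run with parameter $\eta$ and its duels have rank at most $j$, its weight is at most $2\cdot2^{5m}A^j/\eta$ or $3A^j/\eta$, respectively.*

*Proof.* LOCATE runs at most $2^{5m}$ duels at each of the scales $\eta,2\eta,4\eta,\dots$. The scales of VALUE exceed $\eta$ and shrink by the factor $2/3$. Summing geometric series, the bound for duels implies the other two.

The bound for duels is immediate at rank $0$. At rank $j$, fix a child. The two lists require at most $2\cdot2^{2m}$ runs of LOCATE with parameter $\eta/4$. Their total weight is at most $16\cdot2^{7m}A^{j-1}/\eta$.

Each list has at most $2^{6m}$ pairs. The while loop therefore runs at most $4\cdot2^{6m}$ duels at scale $\eta/4$, of total weight at most $16\cdot2^{6m}A^{j-1}/\eta$. Summing over at most $K$ children gives at most $A^j/\eta$. ∎

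*Proof of Theorem 1.* One choice in EXECUTE runs LOCATE and VALUE at most $K$ times each. Their parameters are at least $\eta_0$, and their duels have rank at most $D-1$. By Lemma 2 the choice has weight at most $A^D/\eta_0$. The episode therefore has weight at most $W$ on every run. In particular $\rho W\ge1$ for every batch.

The variables $r_i+V^*(e_i)$ lie in $[0,T]$. By Hoeffding's inequality, conditionally on the past, a batch at scale $\rho$ is bad with probability at most $\delta/(\rho W)$. These conditional probabilities sum to at most $\delta$ on every run. Hence the expected number of bad batches is at most $\delta$, and all batches are good with probability at least $1-\delta$.

Assume this event. The root receives an exact pseudo-reward. By Lemma 1(c) and induction down the stack, every EXECUTE$(c,f,\eta)$ receives an $\eta$-accurate $f$, and each of its functions $p_a$ is $12\eta$-accurate.

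A duel in VALUE has $u-w=8\rho$ and the same function on both sides, so by (3) it rejects a claim. That function is $\rho$-accurate, so by Lemma 1(b) the rejected inequality is false. Thus $v(z)$ stays in $[lo,hi]$, and

$$|q_a-Q^*(x,a)|\le144\eta.$$

The chosen child has gap at most $288\eta$. Every compound call has $\eta\le12^{d-1}\eta_0$, so the gaps sum to at most $2T\cdot288\cdot12^{d-1}\eta_0=\varepsilon$.

It remains to count samples. Since $\rho W\ge1$ and $\ln(2/\delta)\ge1$,

$$\ln(2\rho W/\delta)\le\rho W-1+\ln(2/\delta)\le\rho W\ln(2/\delta).$$

No scale exceeds $2T$, and $TW\ge4$. Therefore

$$n(\rho)\le1+\frac{T^2W\ln(2/\delta)}{2\rho}\le\frac{T^2W\ln(2/\delta)}{\rho}.$$

Summing over batches gives $T^2W^2\ln(2/\delta)$. The asymptotic form follows from (2) and $T\le2^D$. ∎

### Lower Bound

The exponent in Theorem 1 is optimal up to a constant factor, jointly in $K$, $m$, $H$ and $d$. The proof places a combination lock along one branch of the hierarchy and applies the usual bandit change of measure (Auer et al. 2002).

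**Theorem 2** *Let $m\ge1$ be an integer, $d\ge\max\{1,2\lceil\log_2m\rceil\}$ and $\varepsilon\le1/8$. Suppose that a planner is $(\varepsilon,1/4)$-optimal and uses at most $Q$ samples on all hierarchies with pseudo-rewards of dimension $m$ and error $0$. Then*

$$Q\ge\frac{(K2^m)^{Hd/16}}{128\,\varepsilon^2}.$$

*Proof.* There are $K$ primitive actions, and the state is the word of actions taken so far. Let $t=\max\{1,\lfloor(m-1)/\log_2K\rfloor\}$. Then $t\le m$ and $K^t\ge\max\{K,2^{m-1}/K\}$, so $K^{4t}\ge K2^m$.

A *block* of length $1$ is a choice of a primitive action. A block of length $t'\ge2$ is a task of level $\lceil\log_2t'\rceil$ which calls blocks of lengths $\lceil t'/2\rceil$ and $\lfloor t'/2\rfloor$. The task $\mathrm{Lock}_i$ calls $H-1$ blocks of length $t$ and then, if $i>1$, calls $\mathrm{Lock}_{i-1}$. The root is $\mathrm{Lock}_{d'}$ with $d'=d-\lceil\log_2t\rceil\ge d/2$. An episode spells one of

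$$N=K^{t(H-1)d'}\ge(K2^m)^{Hd/16}$$

words. Only the last action is rewarded. The reward is Bernoulli, with mean $1/2+2\varepsilon$ for one secret word $\omega$ and mean $1/2$ for all others.

Let $X_c$ consist of the reachable exits. If a call completes the word, its exit values are $0$ and we take $\mathcal F_c=\{0\}$. This covers every Lock call. For any other call, the exit values are $1/2$, except for at most one exit with value $1/2+2\varepsilon$. Let $\mathcal F_c$ contain all functions of this form. It has $2$ members for a primitive call. Compound blocks exist only if $t\ge2$, and then it has at most $K^t+1\le2^m$ members. Definition 2 holds with families that do not depend on $\omega$.

The first wrong letter has gap $2\varepsilon$, so the planner must spell $\omega$ with probability at least $3/4$. Let $P_\omega$ be the law of its observations and choices up to its last choice. Let $P_0$ be this law when all means are $1/2$, with the planner cut off at $Q$ samples. Let $n_\omega$ count the samples of the last step of $\omega$. The chain rule gives

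$$\mathrm{KL}(P_0\|P_\omega)=-\tfrac12\ln(1-16\varepsilon^2)\,\mathbb E_0n_\omega\le16\varepsilon^2\,\mathbb E_0n_\omega.$$

By Pinsker's inequality, $3/4\le P_0(\text{spell }\omega)+\sqrt{8\varepsilon^2\,\mathbb E_0n_\omega}$. Averaging over $\omega$ gives $3/4\le1/N+\sqrt{8\varepsilon^2Q/N}$. Since $N\ge2$, we obtain $Q\ge N/(128\varepsilon^2)$. ∎

These hard instances have short episodes. Theorem 1 says that stochastic episodes of the full length $H^d$ cost only polynomially more. The two theorems also show that a small number of parameters cannot replace a small doubling dimension.

**Corollary 1** *Fix $H$, $K$ and $k\ge1$, and let $\varepsilon=1/T$ and $\delta=1/4$. Suppose only that each family contains the optimal exit values and is the image of $[0,1]^k$ under a map that is $T$-Lipschitz in the supremum norms. As $d\to\infty$, the worst-case sample complexity is $T^{\Theta(\log T)}$.*

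*Proof.* A parameter grid reduces each family to $T^{O(1)}$ members with error $\eta_0/4^D$. Theorem 1 then applies with $m=O(\log T)$.

Conversely, use Theorem 2 with $m=\lfloor\log_2T\rfloor$. The members of each hard family are within $2\varepsilon$ of each other. They therefore lie on a polygonal path of length at most $2\varepsilon2^m\le2\le T$, which is a one-parameter family of the required kind and does not depend on $\omega$. ∎

### Simulating Only from Visited States

LOCATE starts the simulator at exits which the planner may never have seen. For linear families this can be avoided, and the sets $X_c$ need not be known.

**Theorem 3** *Suppose that every call has features $\phi_c:X_c\to\mathbb R^k$ with $\|\phi_c(e)\|_2\le1$, and that $V^*(e)=\langle\phi_c(e),\theta_c^*\rangle$ on $X_c$, where $\|\theta_c^*\|_2\le R$ for a known $R\ge1$. There is an $(\varepsilon,\delta)$-optimal planner which simulates and reads features only at states it has already observed, and which uses at most*

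$$\big(K(2k)^k\,(Hd+\log(R/\varepsilon))\big)^{O(Hd)}\,\varepsilon^{-2}\ln(2/\delta)$$

*samples. For fixed $H$, $K$ and $k$ this is $T^{O(\log\log(RT/\varepsilon))}\varepsilon^{-2}\ln(2/\delta)$.*

*Proof.* Set $\kappa=24k$, $\eta_0=\varepsilon/(48\kappa^dT)$ and $\mu=\eta_0/4^D$. All scales will be at least $\mu$. Each call under consideration, other than the root, gets a basis $\beta_1,\dots,\beta_k$. Initially this is $\mu/R$ times the standard basis. An exit is *covered* if its feature vector is a combination of the basis with coefficients in $[-2,2]$. For a fixed basis we use the family and norm

$$\mathcal F_c=\{\theta:\|\theta\|_2\le R,\ |\langle\beta_i,\theta\rangle|\le T\text{ for all }i\},\qquad\|\theta\|_c=2\sum_i|\langle\beta_i,\theta\rangle|.$$

Every basis vector will be either initial or the feature vector of an observed exit, which we call an *anchor*. So $\theta_c^*\in\mathcal F_c$, the diameter of $\mathcal F_c$ is at most $4kT$, and $|\langle\phi_c(e),\theta\rangle|\le\|\theta\|_c$ at every covered exit. We make three changes to the algorithm.

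First, LOCATE tests anchors only. On an initial basis vector, any two parameters differ by at most $2\mu\le11\rho$. The survivors of a round thus have diameter at most $22k\rho$, and the accuracy factor $12$ becomes $\kappa$. We give the nets in LOCATE the radius $2\kappa\rho$ and the second net in REFINE the radius $\kappa\eta/4$, keeping their resolutions. By the volume argument every net has $(2k)^{O(k)}$ members.

Second, each pass through the for loop of DUEL creates a fresh basis for its call $b$, and *owns* it. Each choice in EXECUTE creates and owns bases for the calls on the real stack and for the available children. It recomputes the pseudo-rewards from the root downwards with LOCATE, multiplying the scale by $\kappa$ at each level.

Third, a duel of rank $0$ checks that its exits are covered before evaluating them. If one is not, its feature vector replaces a basis vector whose coefficient exceeds $2$ in absolute value. The owner of the basis then abandons its current pass or choice, and starts it again, keeping the bases it owns.

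A replacement more than doubles the absolute determinant. This starts at $(\mu/R)^k$ and is at most $1$ by Hadamard's inequality. Each basis therefore changes at most $B=k\log_2(R/\mu)$ times.

In a duel that runs to completion, the basis of its own call is constant and every exit evaluated for that call is covered. Apart from the diameter bound treated above, Lemma 1 uses the norm only through the nets, the triangle inequality, and the bound $|f(e)-g(e)|\le\|f-g\|$ at evaluated exits. It thus holds for completed computations, with $\kappa$ in place of $12$. Each choice has gap at most $24\kappa^d\eta_0$, and the gaps sum to at most $\varepsilon$.

Each pass is attempted at most $B+1$ times. Lemma 2 therefore holds, including abandoned work, with $A=K(B+1)(2k)^{O(k)}$ and with the new net sizes. Each choice is attempted at most $(d+K)B+1$ times, with at most $d+K$ runs of LOCATE and $K$ runs of VALUE per attempt. Let $W$ be the resulting bound on the weight of an episode. The probability estimate and the sample count of Theorem 1 apply unchanged. Substituting $B=O(k(D\log(2k)+\log(R/\varepsilon)))$ gives the result. ∎

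### Primitive Actions and Particle Beliefs

In a layered hierarchy, the assumption on primitive calls can be dropped.

**Proposition 1** *Suppose that only tasks of level $1$ call primitive actions, and that the hypothesis of Theorem 1 holds for compound calls only. For fixed $H$, $K$ and $m$, there is an $(\varepsilon,\delta)$-optimal planner whose number of samples is polynomial in $T$, $1/\varepsilon$ and $\ln(1/\delta)$.*

*Proof.* Give rank $0$ to every node $(c,x)$ of a level-1 task. At such a node, build a sparse sampling tree (Kearns, Mansour, and Ng 2002) from $x$ to the exits of $c$, with $n$ samples per configuration and action. Let $U(f)$ be its optimal value when exits pay $f$. Use $U(f)$ and $U(g)$ as the means in lines 3 and 4, and the leaves as the exits in line 5. Since $U(f)-U(g)$ is at most the largest value of $f-g$ at a leaf, (3) still holds.

Let $\mu=\eta_0/4^D$. Call a tree good if each of its sample means of $r+V^*$ has error at most $\mu/H$. Backward induction then gives $|U(V^*)-V^*(x)|\le\mu$, so Lemma 1(b) still holds. During execution, a level-1 task takes the greedy action of such a tree for its pseudo-reward. The action values have error at most $3\eta$, so the gap is at most $6\eta$.

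Give each tree in a duel the weight of a batch. Scales are at most $2T$, so there are at most $2TW+2T$ trees, each with at most $H(Kn)^H$ samples. By Hoeffding's inequality and a union bound, a polynomial $n$ makes all of them good with probability at least $1-\delta$. ∎

For POMDPs, the access to beliefs cannot be replaced by unweighted particles.

**Proposition 2** *Suppose that a POMDP planner can only draw states from the initial belief and simulate forward from states it has obtained, each draw counting as a sample. For $\varepsilon<1$, it needs $2^{T-2}$ samples in the worst case to be $(\varepsilon,1/4)$-optimal, even if every $\mathcal F_c$ is a singleton and $\xi=0$.*

*Proof.* Take a complete $H$-ary hierarchy with $T$ steps. The hidden state holds a uniform string $s$ of $T-1$ bits, and the first $T-1$ steps reveal these bits. The last step offers two actions and pays $1$ for the action $G(s)$, where $G$ is an unknown Boolean function. The value $V^*$ is $1$ before the last step and $0$ after it, so singleton families suffice.

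Draw $G$ uniformly. With $Q$ samples, the planner obtains a state holding the real string with probability at most $Q2^{-(T-1)}$. Otherwise $G(s)$ is independent of everything it has seen. It therefore succeeds with probability at most $1/2+Q2^{-T}$, which must be at least $3/4$. ∎

## Discussion

We have shown that parametrized pseudo-rewards make hierarchically optimal Monte-Carlo planning possible without subtask models. When the optimal exit values of each call lie in a known family of small doubling dimension, the exponent of the sample complexity is governed by $Hd$ rather than by the horizon $H^d$. This dependence is optimal up to a constant factor.

The results concern worst-case sample complexity. The constants in the exponent are large, the computations on the families are not counted, and we have not run H-DUEL on benchmarks. The theorems are about this new planner and make no statement about H-UCT itself.

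Two questions remain open. We do not know whether the factor $\log\log(RT/\varepsilon)$ in the exponent of Theorem 3 is necessary. And although our bounds match for general families, linear families with $k$ features leave a gap between $(Kk)^{\Omega(Hd)}$ and $(K2^k)^{O(Hd)}$.
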